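# Wavelet-Based Discrimination with More Coefficients than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thresholded wavelet classifier of Chang, Kim, and Vidakovic was studied under the assumption that the number $K$ of coefficients is small compared with the sample size $n$. We ask what happens without it. For a covariate with a density on $[0,1]$, we determine exactly which nonrandom choices of levels and threshold are consistent. With a fixed coarsest level, and the universal threshold computed from the root mean square of the finest coefficients, the rule is consistent for all bounded densities if and only if $K\to\infty$ and $\log K=o(n)$. This holds although the rule interpolates the labels once $K\gg n^2$. For a continuous positive design density and a $\beta$-Hölder discriminant function, $\beta\le1$, we trace the worst-case excess risk as a function of $K$, outside some transition windows. It falls, climbs to order $1/\log n$ at $K\asymp n\log n$, and falls a second time, to $n^{-\beta/(3\beta+1)}$.

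KEY WORDS: Discrimination, Wavelets, Universal Threshold, Interpolation, Double Descent.

## 1 Introduction

A series classifier estimates $K$ coefficients of the weighted difference of two class densities and labels a new observation by the sign of the resulting sum. For Fourier series, consistency is obtained by letting $K$ grow more slowly than the sample size $n$ (Greblicki and Pawlak, 1982; Devroye, Györfi, and Lugosi, 1996). Chang, Kim, and Vidakovic (2003) proposed a wavelet version regularized by soft thresholding, and their consistency theorem also assumes $K/n\to0$.

Two of their experiments lie outside this assumption. One uses $K=128$ with $n=120$ simulated observations, and thresholding lowers the error rate from 0.340 to 0.213. The other uses $K=128$ with $n=49$ observations of a papermaking process. This suggests our question: once the coefficients are thresholded, how large may $K$ be, and what does a large $K$ cost?

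There is reason to expect failure. One observation contributes about $2^{j/2}/n$ to a coefficient at level $j$, while the universal threshold of Donoho and Johnstone (1994) is about $\sqrt{2\log K/n}$. For $K\gg n\log n$, single observations pass the threshold, and the estimated discriminant function does not converge even in $L_1$. We show that the classifier nevertheless remains consistent until $K$ is exponential in $n$, and we give matching upper and lower bounds for its risk.

Earlier work on thresholding avoids this regime. Donoho, Johnstone, Kerkyacharian, and Picard (1996) stop at $K\asymp n/\log n$. Kolaczyk (1999) raises the thresholds to allow for Poisson tails. Reynaud-Bouret, Rivoirard, and Tuleau-Malot (2011) permit any power of $n$, but their thresholds grow with the level and remove single observations. They also show that too small a threshold spoils the rate, an effect that reappears in Theorem 4(a).

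Consistent interpolation goes back to Devroye, Györfi, and Krzyżak (1998). Belkin, Rakhlin, and Tsybakov (2019) and Chhor, Sigalla, and Tsybakov (2024) construct minimax interpolators from singular kernels. The picture of a smooth fit with narrow spikes appears in Wyner et al. (2017) and Haas et al. (2023). The term double descent is due to Belkin, Hsu, Ma, and Mandal (2019), and Muthukumar et al. (2021) separate classification from regression in overparametrized linear models. Our contribution is an exact consistency criterion, and a risk curve on both sides of the interpolation point, for a standard nonlinear rule that was not designed to interpolate. We know of no earlier results of this kind for wavelet thresholding.

Section 2 fixes notation, Section 3 states the main results, and Section 4 draws consequences for the choice of $K$. All proofs are in the Appendices.

## 2 The Classification Problem

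Let $X$ have a density $f$ on $[0,1)$, regarded as a circle, and let $Y\in\{0,1\}$. Put $Z=2Y-1$ and $\eta(x)=P(Y=1|X=x)$. The discriminant function is
$$\alpha=(2\eta-1)f ,$$
so that $E[Zh(X)]=\int h\alpha$. The Bayes classifier is $g^*=\mathbf 1(\alpha>0)$, with error $L^*$.

A classifier $g_n$ trained on independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ has conditional error $L_n$ and excess risk
$$\mathcal E=L_n-L^*=\int|\alpha|\,\mathbf 1(g_n\ne g^*).$$
It is *consistent* if $E\mathcal E\to0$. If $g_n=\mathbf 1(\tilde\alpha>0)$, then
$$|\alpha(x)|\le|\tilde\alpha(x)-\alpha(x)|\quad\text{whenever } g_n(x)\ne g^*(x). \tag{1}$$
Limits in $n$ may be taken along subsequences throughout.

## 3 Wavelet Classifier with Unrestricted Resolution

Let $\phi$ and $\psi$ be a real orthonormal scaling function and wavelet supported in $[0,N]$. We assume that they are Hölder continuous or are the Haar pair. This covers the Daubechies, Symmlet, and Coiflet families. Write $b=\|\psi\|_\infty$, and let $\phi_{j,k},\psi_{j,k}$, $0\le k<2^j$, be the periodized functions. Set
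$$d_{j,k}=\int\alpha\psi_{j,k},\qquad \hat d_{j,k}=\frac1n\sum_{i=1}^nZ_i\psi_{j,k}(X_i),\qquad s_\lambda(t)=\operatorname{sign}(t)(|t|-\lambda)_+ .$$
Given thresholds $\lambda_j\in[0,\infty]$, infinite for all large $j$, define
$$\tilde\alpha=\bar Z+\sum_{j\ge0}\sum_ks_{\lambda_j}(\hat d_{j,k})\psi_{j,k},\qquad \tilde g=\mathbf 1(\tilde\alpha>0), \tag{2}$$
where $\bar Z$ is the mean of the $Z_i$. The classifier of Chang, Kim, and Vidakovic has $K=2^J$ coefficients and corresponds to
$$\lambda_j=0\ \ (j<J_0),\qquad \lambda_j=\lambda\ \ (J_0\le j<J),\qquad \lambda_j=\infty\ \ (j\ge J). \tag{3}$$

### 3.1 Consistency

Only the levels near $j_n=\lfloor\log_2n\rfloor$ need to be suppressed.

**Theorem 1** *Let the thresholds in (2) depend arbitrarily on $n$ and on the data. Assume that, in probability,*

*(i) $\lambda_j\to0$ for every fixed $j\ge0$;*

*(ii) $\sqrt n\,\lambda_{j_n+i}\to\infty$ for every fixed integer $i$.*

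*Then $\tilde g$ is consistent for every density $f$ and every $\eta$.*

**Remark.** One may, for example, delete the levels with $|j-j_n|\le\log\log n$ and keep all the others unshrunk, up to any finest level.

For the family (3) the condition is also necessary, and $\lambda^{-2}$ acts as a number of coefficients.

**Theorem 2** *Let $J_0\le J$ and $\lambda\ge0$ in (3) be nonrandom sequences, and let $K_e$ be the median of $2^{J_0}$, $\lambda^{-2}$, and $2^J$. Then $\tilde g$ is consistent for every $f$ and $\eta$ if and only if*
$$K_e\to\infty\quad\text{and}\quad K_e/n\to0 .$$
*Otherwise it is inconsistent for the uniform design and some infinitely differentiable $\eta$.*

By the *universal rule* we mean (3) with $J>J_0$ and
$$\lambda=\hat\lambda=\sqrt{2\log K}\,\hat\sigma,\qquad \hat\sigma^2=\frac2K\sum_k\hat d_{J-1,k}^{\,2}. \tag{4}$$

**Theorem 3** *The universal rule has the following properties.*

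*(a) If $J_0\to\infty$ and $2^{J_0}/n\to0$, it is consistent for every $f$ and $\eta$, however large $K$ is.*

*(b) If $J_0$ is fixed, it is consistent for every bounded $f$ and every $\eta$ if and only if $K\to\infty$ and $\log K=o(n)$.*

*(c) Let $f$ be bounded and $K/(n\log n)\to\infty$. Then the training error rate tends to zero in probability, while $P(\|\tilde\alpha-\alpha\|_1\ge c)\to1$ for some $c>0$. If $K/n^2\to\infty$, the probability that $\tilde g(X_i)=Y_i$ for all $i$ tends to one.*

### 3.2 The Risk Curve

Fix $J_0$ with $2^{J_0}\ge N$, a continuous positive density $f$ with maximum $B$, and constants $0<\beta\le1$ and $\Lambda>0$. Let $\mathcal A$ be the set of all $\alpha$ with $|\alpha|\le f$ and $|\alpha(x)-\alpha(y)|\le\Lambda|x-y|^\beta$, distances being measured on the circle. For the universal rule put $R_n=\sup_{\alpha\in\mathcal A}E\mathcal E$.

Two numbers govern $R_n$:
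$$v=\sqrt{\frac{K\log K}{n}},\qquad u=\frac2b\sqrt{\frac{n\log K}{K}} .$$
A finest-level term whose coefficient equals the threshold has height of order $v$. Such a coefficient requires about $u$ observations.

**Theorem 4** *Under the assumptions of this subsection the following hold.*

*(a) If $v\to0$ and $\log K/\log n\to\theta\in(0,1]$, then $R_n=n^{-\rho+o(1)}$, where*
$$\rho=\min\Big\{\theta\beta,\ \frac{\beta}{2\beta+1},\ \frac{1-\theta}2+\frac\theta B\Big\}.$$

*(b) If $v\to\infty$ and $u\to u_0\in(1,\infty]$, where $u_0$ is not an integer, then*
$$R_n=v^{-(1+o(1))m},\qquad m=\lfloor u\rfloor+1 .$$
*The same formula holds for $E\mathcal E$ at every fixed nonzero $\alpha\in\mathcal A$.*

*(c) If $\limsup u<1$, then*
$$R_n\asymp\frac1{\log K}+\min\Big\{1,\Big(\frac{\log K}{n}\Big)^{\beta/(2\beta+1)}\Big\}.$$
*Every fixed nonzero $\alpha\in\mathcal A$ satisfies $\liminf(\log K)\,E\mathcal E>0$.*

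The theorem leaves out the windows in which $v\asymp1$ or $u$ approaches a positive integer. Theorems 1–3 are proved in Appendix B and Theorem 4 in Appendix C.

## 4 Consequences for Implementation

### 4.1 Choice of the Number of Coefficients

| $K$ | $R_n$ |
|---|---|
| $\asymp n^{1/(2\beta+1)}$ | $n^{-\beta/(2\beta+1)+o(1)}$ |
| $\asymp n/\log^2n$ | $n^{-\min\{\beta/(2\beta+1),\,1/B\}+o(1)}$ |
| $\sim cn$ | $\exp\{-(1+o(1))\sqrt{\log n}\,\log\log n/(b\sqrt c)\}$ |
| $\sim cn\log n$, with $2/(b\sqrt c)\notin\mathbb Z$ | $(\log n)^{-\lfloor2/(b\sqrt c)\rfloor-1+o(1)}$ |
| $\asymp n^\theta$, $\theta>1$ | $\asymp1/\log n$ |
| $\asymp\exp(n^{\beta/(3\beta+1)})$ | $\asymp n^{-\beta/(3\beta+1)}$ |

Table 1: Worst-case excess risk of the universal rule, from Theorem 4.

Chang, Kim, and Vidakovic suspected that very non-uniform designs would harm their rule. The second row gives one precise form of this: the exponent $\beta/(2\beta+1)$ is lost exactly when $\max f>2+1/\beta$.

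The third row shows that the natural choice $K\approx n$ is consistent but converges more slowly than any power of $n$, for every nonzero $\alpha\in\mathcal A$. The last row is the bottom of the second descent. It requires little storage, since at most $NnJ$ detail coefficients are nonzero.

The form of $\hat\sigma$ matters. If $K>4Nn$, more than half of the finest coefficients vanish. A median-based $\hat\sigma$ is then zero, and the resulting raw classifier fails the criterion of Theorem 2.

### 4.2 Example: The Haar Wavelet

For the Haar wavelet the leading constant can be computed.

**Proposition 1** *In the setting of Theorem 4(c), use the Haar wavelet and fix $\alpha\in\mathcal A$. Assume that $\log K=o(n^{\beta/(3\beta+1)})$ and that $\log_2(2n\log K)$ stays bounded away from the integers. Let $\ell_n$ be the largest power of two below $1/(2n\log K)$. Then*
$$E\mathcal E=\frac{n\ell_n}{2}\int|\alpha|(f+|\alpha|)-\frac nK\int\alpha^2+o\Big(\frac1{\log K}\Big).$$

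The proof shows how the rule interpolates. It reproduces a typical training label on a cell of length $1/K$, and it predicts the *opposite* label on the rest of the surrounding cell of length $\ell_n$. For this reason even noiseless labels incur the cost $1/\log K$.

## 5 Appendices

### 5.1 A. Facts about Wavelets

We write $|F|$ for the Lebesgue measure of a set $F$. The positive constants $c,C$ do not depend on $n$ or on the level.

The functions $\phi_{j,k},\psi_{j,k}$ vanish off the arc $I_{j,k}=2^{-j}[k,k+N)$ and are bounded by $C2^{j/2}$. Each point lies in at most $N$ arcs of a given level. Hence
$$\sum_k\Big|\int h\psi_{j,k}\Big|\le C2^{j/2}\|h\|_1 , \tag{5}$$
and likewise $\sum_k|\hat d_{j,k}|\le C2^{j/2}$. Consequently, for every sample,
$$\Big|\bigcup\{I_{j,k}:|\hat d_{j,k}|>\lambda\}\Big|\le C2^{-j/2}/\lambda\quad\text{at each level }j. \tag{6}$$

Let $\Phi_j(x,y)=\sum_k\phi_{j,k}(x)\phi_{j,k}(y)$. This kernel integrates to one in each variable. Since $\sum_k\phi(t-k)=1$, we have $\Phi_j(x,x)\ge2^j/N$.

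Let $\alpha_j=\int\Phi_j(\cdot,y)\alpha(y)dy$, and let $\hat\alpha_j=n^{-1}\sum_iZ_i\Phi_j(\cdot,X_i)$ be the raw estimator. For every density $f$,
$$\|\alpha_j-\alpha\|_1\to0,\qquad E\|\hat\alpha_j-\alpha_j\|_2^2\le n^{-1}E\Phi_j(X,X)\le C2^j/n. \tag{7}$$
For $\alpha\in\mathcal A$,
$$|d_{j,k}|\le C2^{-j(\beta+1/2)},\qquad\|\alpha_j-\alpha\|_\infty\le C2^{-j\beta}. \tag{8}$$

Let $\tilde\alpha_j$ be the sum (2) restricted to levels below $j$. The clipping function $q_\lambda(t)=t-s_\lambda(t)$ is bounded by $\lambda$. So, under (3),
$$\|\tilde\alpha_j-\hat\alpha_j\|_\infty\le C\lambda2^{j/2},\qquad j\le J. \tag{9}$$

We use the weak type inequality for wavelet multipliers. For any finite family with $|t_{j,k}|\le1$,
$$\Big|\Big\{\Big|\sum_{j,k} t_{j,k}\Big(\int h\psi_{j,k}\Big)\psi_{j,k}\Big|>\delta\Big\}\Big|\le C\|h\|_1/\delta . \tag{10}$$
For Hölder $\psi$ this is the Calderón–Zygmund theorem (Stein, 1970, Chapter II), since the operators are $L_2$ contractions whose kernels satisfy Hörmander's condition uniformly. For the Haar wavelet it is the martingale transform inequality of Burkholder (1966).

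As test functions we use
$$\alpha(x)=a\{1+2\cos(2\pi2^ix)\},\qquad a>0. \tag{11}$$
They have mean $a$, and $\alpha\le-0.4a$ on a set of measure $1/4$. Their coefficients $d_{j,k}$ vanish for $j<i$, because the Fourier transform of $\psi$ vanishes on $4\pi\mathbb Z$.

**Lemma 1** *Let $W$ be an arc of length at most $C\ell$, and let $y\in W$. Suppose that $|h(x)|\le CA(\ell/|x-y|)^{1/2}$ on $W$ and $\int_Wh^+\ge cA\ell$. Then $h\ge c'A$ on a subset of $W$ of measure at least $c'\ell$, where $c'>0$ depends only on $c$ and $C$.*

*Proof.* Let $F=\{x\in W:h\ge cA/(2C)\}$. Then $cA\ell/2\le\int_Fh\le3CA\sqrt{\ell|F|}$. □

The pointwise hypothesis holds, with another constant, whenever $|h|\le CA$.

### 5.2 B. Proofs of Consistency and Inconsistency

**Proof of Theorem 1.** The functional $\|h\|_0=\int\min(1,|h|)$ is subadditive. Fix $M$ and split (2) into four blocks.

*Levels $j<M$, together with $\bar Z$.* By (i) and the law of large numbers, this block converges uniformly to $\alpha_M$ in probability.

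*Levels $M\le j<j_n-M$.* This block is obtained from $h=\hat\alpha_{j_n-M}-\hat\alpha_M$ by multipliers in $[0,1]$. Inequality (10) is uniform in the multipliers, so it applies to each sample. With $\delta=\|h\|_1^{1/2}$, it bounds the $\|\cdot\|_0$-size of the block by $C\|h\|_1^{1/2}$. By (7),
$$\limsup_n E\|h\|_1\le e_M:=\|\alpha-\alpha_M\|_1+C2^{-M/2}.$$

*Levels $|j-j_n|\le M$.* By (6) and (ii), the measure of the support of this block tends to zero in probability.

*Levels $j>j_n+M$.* This block vanishes at distances greater than $N2^{-j_n-M}$ from the sample. Its support has measure at most $4N2^{-M}$.

Thus $\limsup_nE\|\tilde\alpha-\alpha\|_0\le e_M+Ce_M^{1/2}+4N2^{-M}$, which tends to zero as $M\to\infty$. By (1),
$$\mathcal E\le\delta+\int_{\{|\tilde\alpha-\alpha|\ge\delta\}}|\alpha|$$
for every $\delta>0$. The measure of the domain of integration tends to zero in probability, and $\alpha\in L_1$. Hence $E\mathcal E\to0$. □

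**Proof of Theorem 2.** From (3), $\lambda_j\le K_e^{-1/2}$ when $2^j<K_e$, and $\lambda_j\ge K_e^{-1/2}$ when $2^j>K_e$. Sufficiency therefore follows from Theorem 1. For necessity take $f=1$.

Suppose that $K_e$ is bounded along a subsequence. Take (11) with $a=1/3$ and a large fixed $i$. All levels $j\ge i$ then have thresholds at least some $c$ that does not depend on $i$. By (6), their contribution is supported on a set of measure at most $C2^{-i/2}\le1/10$. Meanwhile $\tilde\alpha_i\to1/3$ uniformly, in probability. So the rule predicts class 1 on a fixed proportion of $\{\alpha\le-0.4a\}$ and is inconsistent.

Suppose next that $K_e\ge cn$ along a subsequence, and take $\alpha=1/2$. It suffices to bound $E|\{\tilde\alpha\le0\}|$ away from zero along a further subsequence. The choice $\lambda=0$ is equivalent to $J_0=J$, so there are three cases.

*Case 1: $2^{J_0}\ge cn$.* With probability bounded below, no observation lies within $N2^{-J_0}$ of a given $x$. Then $\tilde\alpha(x)=0$.

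In the other two cases $2^{J_0}/n\to0$, $K\ge cn$, and $0<\lambda\le Cn^{-1/2}$.

*Case 2: $K\asymp n$.* By (9), $|\tilde\alpha-\hat\alpha_J|\le C$. For some fixed $r$, we have $\Phi_J(x,y)\ge K/(2N)$ whenever $x$ and $y$ share a dyadic interval of length $2^{-r}/K$.

Consider the event that exactly $M$ observations lie within $N/K$ of $x$, all in that dyadic interval and all of class 0. For fixed $M$ its probability is bounded below. On it, $\tilde\alpha(x)\le C-MK/(2Nn)$, which is negative when $M$ is large.

*Case 3: $K/n\to\infty$.* Put $j'=j_n+r$, with $r$ a large constant. Call $X_i$ *good* if no other observation lies within $2N2^{-j_n}$ of it and $\max_k|\psi_{j',k}(X_i)|\ge b2^{j'/2}/2$. This has probability bounded below. For a good $X_i$, let $W_i$ be the arc of radius $N2^{-j'}$ about it, and put
$$V_i=\sum_{j_n\le j<J}\sum_kq_\lambda\big(\psi_{j,k}(X_i)/n\big)\psi_{j,k}.$$
The arcs $W_i$ are disjoint. If $x\in W_i$ and $|x-X_i|>N/K$, then $\hat\alpha_J(x)=0$, and therefore
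$$|\tilde\alpha(x)+Z_iV_i(x)|\le C\lambda2^{j_n/2}. \tag{12}$$

Only levels with $N2^{-j}\ge|x-X_i|$ contribute to $V_i(x)$, so $|V_i(x)|\le C\lambda|x-X_i|^{-1/2}$. For large $r$, some level-$j'$ coefficient of $V_i$ equals $\pm\lambda$, so $\int_{W_i}|V_i|\ge\lambda2^{-j'/2}/b$. By Lemma 1, $|V_i|\ge c\lambda2^{j'/2}$ on a subset of $W_i$ of measure at least $c2^{-j'}$, with $c$ independent of $r$.

Choose $r$ so that this lower bound exceeds the right side of (12). On that subset, apart from a part of measure $2N/K=o(2^{-j'})$, the sign of $\tilde\alpha$ is that of $-Z_iV_i$. Given the design, this sign is negative with probability at least $1/4$. Hence $E|\{\tilde\alpha<0\}|\ge cn2^{-j'}\ge c2^{-r}$. □

**Proof of Theorem 3.** We first bound $\hat\sigma$ from both sides. As in (7),
$$E\hat\sigma^2\le\frac Cn+\frac2K\|\alpha_J-\alpha_{J-1}\|_2^2. \tag{13}$$
Let $\Psi(t)=\sum_k\psi(t-k)^2$, a bounded periodic function with mean one. Call $X_i$ *isolated* if no other observation lies within $2N/K$ of it. Then
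$$n\hat\sigma^2\ge G:=\frac1n\sum_{X_i\text{ isolated}}\Psi(2^{J-1}X_i).$$
Moving one observation changes $G$ by at most $C/n$, so $\operatorname{Var}G\le C/n$ by the Efron–Stein inequality. If $K\ge cn$, Lebesgue's differentiation theorem and the weak convergence of $\Psi(2^{J-1}\cdot)$ to 1 give
$$\liminf EG\ge\int fe^{-4Nf/c}>0 .$$
So $G\ge c'$ with probability tending to one, where $c'>0$ does not depend on $\eta$.

It follows that condition (ii) of Theorem 1 holds whenever $2^{J_0}/n\to0$. Indeed, along subsequences with $K/n\to0$ the levels in question are absent. Along subsequences with $K\ge cn$ we have $\sqrt n\hat\lambda\to\infty$ in probability.

(a) Condition (i) holds because $J_0\to\infty$.

(b) If $K\to\infty$ and $\log K=o(n)$, then (13) gives $\hat\lambda\to0$ in probability, so (i) holds. If $K$ is bounded along a subsequence, the first counterexample in the proof of Theorem 2 applies. It also applies if $\log K\ge cn$ along a subsequence, since then $\hat\lambda^2\ge2cc'$ with probability tending to one.

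(c) By (13), $n\hat\lambda/\sqrt K\to0$ in probability. By (9), with probability tending to one every isolated $X_i$ satisfies
$$Z_i\tilde\alpha(X_i)\ge K/(Nn)-C\hat\lambda\sqrt K>0 .$$
The expected number of observations that are not isolated is at most $Cn^2/K$. This proves both claims about the training error. Finally,
$$\sum_k|s_{\hat\lambda}(\hat d_{J-1,k})|\ge\sqrt{K/2}\,G/b-Nn\hat\lambda,$$
whereas $\sum_k|d_{J-1,k}|\le C\sqrt K\|\alpha_J-\alpha_{J-1}\|_1=o(\sqrt K)$. Applying (5) to $\tilde\alpha-\alpha$ gives the $L_1$ bound. □

### 5.3 C. Proofs of the Risk Bounds

**Proof of Theorem 4.** Put
$$T=2\log K,\qquad\lambda_*=\sqrt{T/n},\qquad v_j=2^{j/2}\lambda_*,\qquad u_j=\frac{n\lambda_*}{b2^{j/2}} .$$
Then $v=v_{J-1}$, $u=u_{J-1}$, and
$$u_jv_j=T/b,\qquad n2^{-j}=bu_j/v_j. \tag{14}$$
Let $r_n=\min\{1,\lambda_*^{2\beta/(2\beta+1)}\}$. We call case (a) with $\theta\le1/(2\beta+1)$ the *coarse case*.

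Fix $0<\varepsilon<1/100$. In (b) with $u_0<\infty$, take $\varepsilon$ so small that $[(1-\varepsilon)u_0,(1+4\varepsilon)u_0]$ contains no integer. In (c), fix $\gamma\in(\limsup u,1)$ and require $(1+4\varepsilon)\gamma<1$. Constants may depend on $\varepsilon$, and $n$ is large. In (a) and (b) we let $\varepsilon\to0$ at the end.

*Step 1: the threshold.* With $D=\Phi_J-\Phi_{J-1}$,
$$n\hat\sigma^2=\frac1n\sum_i\Psi(2^{J-1}X_i)+\frac2{Kn}\sum_{i\ne i'}Z_iZ_{i'}D(X_i,X_{i'}).$$
The first term has mean tending to 1 and variance at most $C/n$. Put $\delta_n=n\|\alpha_J-\alpha_{J-1}\|_2^2/K$. We have
$$E[ZD(x,X)]=(\alpha_J-\alpha_{J-1})(x),\qquad ED(X_1,X_2)^2\le B^2K .$$
So the second term has mean in $[0,2\delta_n]$ and, by the variance formula for $U$-statistics, variance at most $C(1+\delta_n)/K$. If $\delta_n\to0$, the event $\Omega=\{|\hat\lambda/\lambda_*-1|\le\varepsilon\}$ therefore satisfies
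$$P(\Omega^c)\le C(1/K+1/n). \tag{15}$$
Outside the coarse case, (8) shows that $\delta_n\to0$ uniformly on $\mathcal A$, and (15) is $O(r_n)$.

*Step 2: false alarms.* Call $(j,k)$, $J_0\le j<J$, a *false alarm* if $|d_{j,k}|\le\varepsilon\lambda_*$ and $|\hat d_{j,k}|>(1-\varepsilon)\lambda_*$. Let $S$ be the union of the corresponding arcs. Let $p_j$ be the largest probability, over $k$, that $(j,k)$ is a false alarm. Then $E|S|\le N\sum_jp_j$. Bernstein's inequality gives
$$p_j\le2\exp\Big\{-\frac{(1-2\varepsilon)^2T}{2B+Cv_j}\Big\}. \tag{16}$$
A false alarm also needs at least $m_j=\lfloor(1-\varepsilon)u_j\rfloor+1$ observations in $I_{j,k}$. By (14), with $C_0=2eBNb$,
$$p_j\le\binom n{m_j}(BN2^{-j})^{m_j}\le(C_0/v_j)^{m_j}. \tag{17}$$

In (a), (16) gives
$$E|S|\le K^{-1/B+4\varepsilon+o(1)}. \tag{18}$$
In (b) and (c), the levels with $v_j\le2C_0$ contribute at most $CJK^{-c}$ by (16). For the other levels we use (17).

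In (b) there are $O(\log v)$ such levels. If $v_j\ge v^{1-\varepsilon}$, then $p_j\le(C_0v^{\varepsilon-1})^{(1-2\varepsilon)m}$, because $m_j\ge m_{J-1}\ge(1-2\varepsilon)m$. If $v_j<v^{1-\varepsilon}$, then $m_j\ge mv^\varepsilon/4$, so $p_j\le2^{-m_j}\le v^{-m}$. Moreover $\log K\sim\log n$ and
$$m\log v\le2T(\log v)/(bv)=o(\log n).$$
So all negative powers of $n$ are negligible in (b), and
$$E|S|\le v^{-(1-4\varepsilon)m}. \tag{19}$$

In (c), $p_j\le(C_0/v_j)2^{1-m_j}\le CT^{-1}u_j2^{-u_j/2}$. The $u_j$ form a geometric sequence, so
$$E|S|\le C/T. \tag{20}$$

*Step 3: upper bounds.* In the coarse case, (7), (8), (9), and (13) give
$$R_n\le C\sqrt{\log K}\,\big(K^{-\beta}+\sqrt{K/n}\big)=n^{-\theta\beta+o(1)},$$
and $\rho=\theta\beta$.

Otherwise let $j_1$ be the least $j\ge J_0$ at which the coefficient bound in (8) is at most $\varepsilon\lambda_*$. Then $j_1<J$ and $2^{-j_1\beta}\asymp r_n$. The upper bound is trivial if $\lambda_*>1$, so assume $\lambda_*\le1$. By (7)–(9),
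$$E\big[\|\tilde\alpha_{j_1}-\alpha\|_1\mathbf 1_\Omega\big]\le Cr_n. \tag{21}$$
On $\Omega$ we have $\tilde\alpha=\tilde\alpha_{j_1}$ off $S$. Hence $E\mathcal E\le B\,E|S|+Cr_n$ uniformly on $\mathcal A$. With (19) and (20), this gives the upper bounds in (b) and (c).

In (a), let $\Omega'$ be the event that $\bar Z$ and all $\hat d_{j,k}$, $j<J$, lie within $C\lambda_*$ of their means. For large $C$, Bernstein's inequality gives $P(\Omega')\ge1-1/n$. On $\Omega'$ we have $|\tilde\alpha-\tilde\alpha_{j_1}|\le Cv$. So (1) yields $E\mathcal E\le Cv\,E|S|+Cr_n$, and (18) gives the upper bound in (a).

*Step 4: the lower bound from bias.* Take (11) with $a=c2^{-i\beta}$, which belongs to $\mathcal A$ for small $c$. Let $i=J$ in the coarse case and $i=j_1$ otherwise. In either case $\delta_n\to0$, and $|d_{j,k}|\le\varepsilon\lambda_*$ for all $j<J$. On $\Omega$ and off $S$,
$$\tilde\alpha=\hat\alpha_{J_0}=a+O_P(n^{-1/2})$$
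uniformly in $x$. Since $a\sqrt n\to\infty$ and $E|S|\to0$, we get $E\mathcal E\ge ca$. Thus $R_n\ge cK^{-\beta}$ in the coarse case, and $R_n\ge cr_n$ otherwise.

*Step 5: the remaining lower bound in (a).* We may assume that the third term in $\rho$ is the smallest, which forces $B>2$. Take the constant function $\alpha=a=vK^{-11\varepsilon}$. On $\Omega\cap\Omega'$ we have $\hat\alpha_{J_0}\le2a$. On the same event, $U=\tilde\alpha-\hat\alpha_{J_0}$ has integral zero, vanishes off $S$, and satisfies $|U|\le Cv$.

Let $M$ count the $k$ with $|\hat d_{J-1,k}|>(1+2\varepsilon)\lambda_*$. By (5),
$$cvM/K\le\tfrac12\|U\|_1=\int U^-\le2a|S|+Cv\,|\{\tilde\alpha\le0\}| . \tag{22}$$

We use Kolmogorov's exponential bounds (Stout, 1974, Section 5.2). A sum of independent centered variables bounded by $\kappa$, with total variance $s^2$, exceeds $xs$ with probability $\exp\{-(1+o(1))x^2/2\}$, provided $x\to\infty$ and $x\kappa/s\to0$. Here $x\kappa/s\asymp v\to0$. A fixed proportion of the finest arcs lie in $\{f\ge B/(1+\varepsilon)\}$, so
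$$EM/K\ge K^{-1/B-6\varepsilon+o(1)}.$$
This dominates both $(a/v)E|S|\le K^{-1/B-7\varepsilon+o(1)}$ and $P((\Omega\cap\Omega')^c)\le C/K$. Taking expectations in (22) gives $R_n\ge vK^{-1/B-17\varepsilon+o(1)}$, which completes (a).

*Step 6: the remaining lower bounds in (b) and (c).* We show that a cluster of majority labels produces a region of the wrong sign next to it. Fix a nonzero $\alpha\in\mathcal A$, and suppose that $\alpha\ge a>0$ on some arc. The other sign is symmetric.

In (b) let $j_*=J-1$. In (c) let $j_*$ be the least $j$ with $u_j\le\gamma$. Put
$$\ell=2^{-j_*},\qquad u_*=u_{j_*},\qquad v_*=v_{j_*},\qquad m_*=\lfloor(1+4\varepsilon)u_*\rfloor+1 .$$
In (b), $m_*\le(1+5\varepsilon)m$. In (c), $m_*=1$, $u_*\asymp1$, and $v_*\asymp T$. In both cases $v_*\to\infty$ and $m_*+\varepsilon u_*\le C_1u_*$ for a constant $C_1$.

Choose an integer $r_0$ with $C_12^{-r_0/2}\le1/2$. An integer $r>r_0$ will be chosen last. Let $H$ be an interval on which $\psi$ has constant sign and $|\psi|\ge(1-\varepsilon)b$. Put $H_k=\ell(H+k)$. Let $W_k$ and $W_k'$ be the neighborhoods of $H_k$ of radii $N2^{r_0}\ell$ and $2N2^r\ell$. We can select $c/\ell$ indices $k$ for which the $W_k$ are disjoint and lie in the arc where $\alpha\ge a$.

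Let $G_k$ be the event that $H_k$ contains exactly $m_*$ observations, all of class 1, and that $W_k'$ contains at most $\varepsilon u_*$ others. By (14), the first requirement has probability at least
$$\binom n{m_*}(c\ell)^{m_*}(1-C\ell)^n\ge(c/v_*)^{m_*}.$$
Given it, the expected number of other observations in $W_k'$ is at most $C2^rn\ell=o(u_*)$. By Markov's inequality, $P(G_k)\ge\frac12(c/v_*)^{m_*}$.

Work on $G_k\cap\Omega$, and consider the arcs of levels $j\ge j_*-r$ that meet $W_k$. They lie in $W_k'$. Two kinds of coefficients on these arcs are set to zero:

- If $j<j_*-r_0$, the coefficient is at most $C_12^{(j-j_*)/2}\lambda_*\le\lambda_*/2$ in absolute value.
- If the arc contains no observation from $H_k$, the coefficient is at most $\varepsilon\lambda_*$ in absolute value. Levels $j>j_*$ occur only in (c), where $\varepsilon u_*<1$ and there are no other observations.

Hence $\tilde\alpha=\tilde\alpha_{j_*-r}+w$ on $W_k$. Here $w$ collects the terms of levels $j\ge j_*-r_0$ whose arcs contain an observation from $H_k$. It is supported in $W_k$ and has integral zero. By (9), (14), and the bound on the number of observations in $W_k'$,
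$$|\tilde\alpha_{j_*-r}|\le C2^{-r/2}v_*\quad\text{on }W_k, \tag{23}$$
with $C$ independent of $r$. We claim that, with $c$ independent of $r$,
$$|\{w\le-cv_*\}|\ge c\ell. \tag{24}$$

Suppose first that $J-j_*$ exceeds a sufficiently large constant $r_1$. This happens only in (c). Let $y$ be the single observation in $H_k$. Then $w=n^{-1}\Phi_J(\cdot,y)-h$, where
$$h=\frac1n\Phi_{j_*-r_0}(\cdot,y)+\sum_{j_*-r_0\le j<J}\sum_{k'}q_{\hat\lambda}\big(\psi_{j,k'}(y)/n\big)\psi_{j,k'} .$$
The function $h$ is supported in $W_k$, has integral $1/n\asymp v_*\ell$, and satisfies $|h(x)|\le Cv_*(\ell/|x-y|)^{1/2}$. By Lemma 1, $h\ge cv_*$ on a set of measure $c\ell$. The support of $\Phi_J(\cdot,y)$ has measure at most $2N2^{-r_1}\ell$, so (24) follows for large $r_1$.

Suppose now that $J-j_*\le r_1$. Then $|w|\le Cv_*$. The coefficient of $\psi_{j_*,k}$ in $w$ has absolute value at least
$$\{(1-\varepsilon)(1+4\varepsilon)-\varepsilon-(1+\varepsilon)\}\lambda_*\ge\varepsilon\lambda_*/2 .$$
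By (5), $\int w^-=\frac12\|w\|_1\ge cv_*\ell$. Lemma 1 applied to $-w$ gives (24).

Choose $r$ so large that the bound in (23) is smaller than $cv_*$ in (24). Then, on $\Omega$,
$$\mathcal E\ge c\,\ell\sum_k\mathbf 1_{G_k}.$$
Since $\ell\sum_k\mathbf 1_{G_k}\le\min(1,n\ell)$, we obtain
$$E\mathcal E\ge c(c/v_*)^{m_*}-C\min(1,n\ell)P(\Omega^c).$$
In (b) this is at least $v^{-(1+6\varepsilon)m}$. In (c), $n\ell\asymp1/T$, so it is at least $c/T$. Together with Step 4, this completes the proof. □

**Proof of Proposition 1.** Write $\ell_n=2^{-j_*}$. Then $j_*<J$ is the first level with $u_j<1$, and both $u_{j_*}$ and $u_{j_*-1}$ are bounded away from 1. For small $\varepsilon$ we have $m_j\ge2$ when $j<j_*$. As in (20), the false alarms below level $j_*$ therefore cover expected measure $O(T^{-2})$. So do the dyadic cells of length $\ell_n$ that contain two or more observations.

By (15) and (21), the remaining part of the empty cells, the set $\{|\tilde\alpha_{j_1}|>B+1\}$, and the event $\Omega^c$ contribute $O(r_n)=o(1/T)$ to $E\mathcal E$.

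At every other $x$, the cell of $x$ contains a single observation $X_i$, and $\tilde\alpha=\tilde\alpha_{j_1}+Z_iw$ for a function $w$ that we now compute. Put $t_j=2^j/n-\hat\lambda2^{j/2}$. Then $t_{j_*}\ge cT$ and $t_{j+1}>2t_j$.

If $x$ and $X_i$ share a dyadic cell of length $1/K$, then $w(x)=\sum_{j_*\le j<J}t_j\ge cT$. Otherwise let $j'$ be the last level at which they share a cell. Then
$$w(x)=\sum_{j_*\le j<j'}t_j-t_{j'}\le-t_{j_*}\le-cT .$$
So the rule predicts $Y_i$ in the first situation and $1-Y_i$ in the second.

Near $x$, the labels that agree and disagree with $g^*(x)$ have densities $(f\pm|\alpha|)(x)/2+o(1)$. The probability of an error of this kind at $x$ is therefore
$$n\Big(\ell_n-\frac1K\Big)\frac{f+|\alpha|}2+\frac nK\cdot\frac{f-|\alpha|}2+o(1/T),$$
uniformly in $x$. Multiplying by $|\alpha|$ and integrating gives the result. □
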